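# Is Translation Invariance Enough to Learn a Convolutional Filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a ReLU convolutional filter followed by average pooling over $k$ patches. Earlier polynomial-time guarantees need inputs that are Gaussian, symmetric about the origin, of known density, or made of nearly parallel patches. We show that translation invariance can replace these conditions. Suppose the input is stationary and a patch does not predict the mean of patches half an image away. Then a simple variant of stochastic gradient descent learns the filter in polynomial time from any initialization. Patches may overlap, and the law of a patch is arbitrary apart from a fourth-moment bound. If inputs come in two consecutive sizes along each axis, stationarity alone suffices. The proof rests on an identity that undoes the pooling, and it applies to networks of any depth and width. We also prove statistical query lower bounds. With one input size, dropping either hypothesis raises the cost to $2^{k^{\Omega(1)}}$, even with noiseless labels. In the agnostic setting, with non-degenerate patches and polylogarithmic dependence range, the best approximation ratio for efficient statistical query algorithms is $k$ up to polylogarithmic factors.

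## 1 Introduction

Convolutional networks share weights across positions because the statistics of images and sounds look much the same everywhere. The theory of learning these networks has made little use of that fact.

Some assumption on the input is needed, since fitting even one filter with disjoint patches is NP-hard (Brutzkus & Globerson, 2017). The first positive results assumed Gaussian inputs. Du, Lee & Tian (2018) asked which other distributions make a filter easy to learn, and proved that gradient descent succeeds when all patches of an input are nearly parallel. Goel, Klivans & Meka (2018) handled overlapping patches when the input is symmetric about the origin and well conditioned. These conditions exclude very simple image models, such as a sparse pattern of nonnegative pixels.

We work in the model of Du, Lee & Tian. Positions form a grid $\Omega=[k_1]\times\dots\times[k_D]$ with $k=|\Omega|$, where $D=1$ for signals and $D=2$ for images. An input $Z$ consists of one patch $Z_i\in\mathbb R^p$ for each $i\in\Omega$, and different patches may share pixels. With $\sigma(x)=\max(x,0)$, the network computes

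$$f_w(Z)=\frac1k\sum_{i\in\Omega}\sigma(w^\top Z_i).$$

The learner sees independent examples $(Z,y)$. In the realizable case $\mathbb E[y\mid Z]=f_{w_*}(Z)$ for an unknown filter $w_*$. In the agnostic case $y$ is arbitrary.

We prove the following.

- **Learnability from Stationarity.** Suppose the input is stationary and far-apart patches do not predict each other's means. Then $O(k^2/\epsilon^2)$ stochastic gradient steps reach error $\epsilon$ on normalized data (Theorem 3.1). No symmetry, density, margin or condition number is needed. With two consecutive input sizes along each axis, the second hypothesis can be dropped (Theorem 3.4).
- **Removal of the Pooling Layer.** For any network that ends in average pooling, pooled examples can be turned into unbiased labeled examples for one receptive field (Theorem 3.5).
- **Lower Bounds and the Agnostic Setting.** For statistical query algorithms and one input size, neither hypothesis suffices alone. The agnostic problem, which Du, Lee & Tian left open, admits an approximation ratio of about $k$ under short-range dependence, and no much better one (Corollary 3.1 and Theorem 4.1).

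### 1.1 Related Works

For Gaussian inputs, Tian (2017) and Soltanolkotabi (2017) analyzed gradient descent for one neuron, and Brutzkus & Globerson (2017) for a filter with disjoint patches. The last paper also showed that overlap creates spurious local minima of the squared loss, which is why we do not descend that loss. Diakonikolas et al. (2026) and Zheng (2026) recently learned all positive combinations of ReLUs in polynomial time, again under Gaussian inputs.

Beyond the Gaussian case, the closest work is the Convotron algorithm of Goel, Klivans & Meka (2018). It multiplies the residual by the sum of the patches and uses symmetry to linearize the ReLU. We keep the form of this update and change the combination of patches. Symmetry and stationarity are incomparable assumptions. Du & Goel (2018) also learn an output layer, under symmetric inputs. Methods based on Stein's identity (Janzamin et al., 2015; Yang et al., 2026) need the score function of the input.

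A single neuron can be learned under every bounded distribution, by the convex matching loss of Auer et al. (1995) and the algorithms of Kalai & Sastry (2009) and Kakade et al. (2011). Our convergence analysis follows that line. The new step is an unbiased estimate of the single-neuron gradient from pooled labels.

Our lower bounds use the statistical query model (Kearns, 1998) and the method of hiding a moment-matched distribution in a random direction (Diakonikolas, Kane & Stewart, 2017). For noiseless real labels a finite family of directions is not enough (Vempala & Wilmes, 2019). We therefore draw the direction from the whole sphere, as do Diakonikolas et al. (2023, 2025). The hard distribution is new. It uses the classical fact that changing the constant term of a polynomial preserves the lower power sums of its roots.

### 1.2 Organization

Section 2 explains the idea for one-dimensional signals. Section 3 states the algorithmic results, Section 4 states the lower bounds, and Section 5 lists open problems. Proofs are in Appendix A.

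### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^p$, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ for a random scalar or vector $X$. The number of axes $D$ is a constant. Throughout, $w_*\in\mathbb B$, $\|Z_i\|_4\le B$ and $\|y\|_4\le B$ for a known $B$. A bias can be added by appending a constant coordinate to each patch. The upper bounds use only that $\sigma$ is nondecreasing, 1-Lipschitz and zero at zero.

## 2 Warm Up: Analyzing One-Dimensional Signals

Let $Z_1,\dots,Z_k$ be a stationary sequence and let $z$ denote one patch. For square-integrable functions $\phi,\psi$ of a patch, put $c(l)=\mathbb E[\phi(Z_{j+l})\psi(Z_j)]$ and $S=\sum_i\phi(Z_i)$. We think of $\phi$ as the unknown neuron and $\psi$ as a test function.

Learning a single neuron requires only $c(0)$. Pooled labels instead give

$$\mathbb E[S\,\psi(Z_j)]=\sum_{l=1-j}^{k-j}c(l),$$

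where $c(0)$ is mixed with the contributions of neighboring patches. These can cancel it exactly.

The ends of the signal separate them. The first patch sees only offsets $l\ge0$, the last sees only $l\le0$, and the middle patch sees both sides. Therefore

$$\mathbb E\Big[S\big(\psi(Z_1)+\psi(Z_k)-\psi(Z_{\lceil k/2\rceil})\big)\Big]=c(0)+\sum_{l=1-k}^{-\lceil k/2\rceil}c(l)+\sum_{l=\lfloor k/2\rfloor+1}^{k-1}c(l).\tag{1}$$

Every offset with $0<|l|<k/2$ has disappeared, however strongly those patches depend on each other. Besides $c(0)$, exactly $k-1$ terms remain. If patches at distance at least $k/2$ are independent, each equals $\mathbb E\phi\,\mathbb E\psi$, which the learner can estimate.

Now take $\phi(z)=\sigma(w^\top z)-\sigma(w_*^\top z)$ and $\psi(z)=z$. Then $c(0)$ is the gradient of

$$w\mapsto\mathbb E\big[\tfrac12\sigma(w^\top z)^2-\sigma(w_*^\top z)\,w^\top z\big].$$

For every distribution of $z$, this function is convex and is minimized at $w_*$.

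## 3 Main Results for Stationary Inputs

We return to a general grid. Stationarity is needed only for pairs of patches.

**Assumption 3.1.** The law of $(Z_i,Z_j)$ depends only on $i-j$. We write $z$ for a patch with the common marginal law.

This holds for windows of any size and stride cut from a stationary random field without padding.

**Definition 3.1.** An offset $l\in\Omega-\Omega$ is *far* if $|l_a|\ge k_a/2$ for some axis $a$. Let

$$L(l)=\sup_{\|v\|=1}\operatorname{Var}\big(\mathbb E[v^\top Z_j\mid Z_{j+l}]\big)^{1/2},\qquad L_{\rm far}=\sum_{l\text{ far}}L(l).$$

Thus $L_{\rm far}=0$ exactly when $\mathbb E[Z_j\mid Z_i]=\mathbb Ez$ for all far pairs. This is weaker than independence of far pairs, and it places no condition on other pairs.

Along axis $a$, give the positions $1$, $k_a$ and $\lceil k_a/2\rceil$ the signs $+$, $+$ and $-$. An *anchor* $j$ is a choice of one of these three along every axis, and its sign $b_j$ is the product of the chosen signs. There are $3^D$ anchors, counted with multiplicity. For an image they are the four corners and the center, with sign $+$, and the four edge midpoints, with sign $-$.

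At each step the algorithm draws an example $(Z,y)$ and a patch $z'$ from an independent example. It then sets

$$U=k\sum_{j\text{ anchor}}b_jZ_j-(k-1)z',\qquad w_{t+1}=\operatorname{Proj}_{\mathbb B}\big(w_t-\eta\,(f_{w_t}(Z)-y)\,U\big).\tag{2}$$

A step takes $O(kp)$ operations. Put $H=(3^D+1)k$. We measure error on a single patch:

$$\mathcal E(w)=\mathbb E\big(\sigma(w^\top z)-\sigma(w_*^\top z)\big)^2.$$

By Jensen's inequality, $\mathbb E(f_w-f_{w_*})^2\le\mathcal E(w)$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $\mathbb E[y\mid Z]=f_{w_*}(Z)$. Run (2) from any $w_0\in\mathbb B$ with $\eta=1/(HB^2\sqrt T)$, and choose $\hat w$ uniformly from $w_0,\dots,w_{T-1}$. Then*

$$\mathbb E\,\mathcal E(\hat w)\le\frac{8HB^2}{\sqrt T}+4L_{\rm far}^2.$$

When $L_{\rm far}=0$, error $\epsilon$ takes $O(k^2B^4/\epsilon^2)$ steps. The distribution may be discrete, skewed, multimodal or supported on a low-dimensional set.

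To recover the filter itself, it must be identifiable. We assume that for some $\gamma>0$,

$$\mathcal E(w)\ge\gamma\|w-w_*\|^2\quad\text{for all }w\in\mathbb B.\tag{3}$$

This is no stronger than asking the pooled loss to grow quadratically. Under (3), a small positive $L_{\rm far}$ causes no bias, and we can allow arbitrary labels. Let $\Lambda=\lambda_{\max}(\mathbb Ezz^\top)$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $w_*\in\mathbb B$ satisfies (3), and $L_{\rm far}\le\sqrt\gamma/2$. Put $\xi=y-f_{w_*}(Z)$ and $\mathrm{OPT}=\mathbb E\xi^2$. For any $w_0\in\mathbb B$ and $0<\eta\le\gamma/(8H^2B^4)$,*

$$\mathbb E\|w_T-w_*\|^2\le4\Big(1-\frac{\eta\gamma}2\Big)^T+\frac{4\eta H^2B^2\|\xi\|_4^2}{\gamma}+\frac{8H^2\Lambda}{\gamma^2}\,\mathrm{OPT}.$$

*If $\mathbb E[\xi\mid Z]=0$, the last term can be omitted.*

With noiseless labels the convergence is linear from every starting point. In the agnostic case we take $w_*$ to be the best filter and obtain the following.

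**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that for each $i$ there are at most $R$ positions $j$, including $i$, for which $Z_i$ and $Z_j$ are dependent. In time $\operatorname{poly}(k,p,B,1/\gamma,1/\epsilon)$ one can find a filter $w$ and a constant $\hat c$ whose expected loss satisfies*

$$\mathbb E\big(f_w(Z)+\hat c-y\big)^2\le O\big(kR\,\Lambda^2/\gamma^2\big)\cdot\mathrm{OPT}+\epsilon.$$

### 3.1 Which distributions are covered?

Say that a random field has *range* $R_0$ if any two sets of pixels at $\ell_\infty$-distance more than $R_0$ are independent. Take windows of side $q$ and stride $d$. Far patches are independent as soon as

$$d\cdot\min_ak_a\ge2(q+R_0).\tag{4}$$

So both the filter and the range may be a constant fraction of the image. Mixtures of stationary fields of this range also have $L_{\rm far}=0$ if the components share a mean. For fields of infinite range, $L(l)$ is at most $\sqrt\Lambda$ times the maximal correlation at offset $l$.

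A global variable such as brightness can shift the means of all patches at once. This is harmless when the shift lies in few directions.

**Theorem 3.3.** *Fix $r$. Suppose Assumption 3.1 holds and $\mathbb E[y\mid Z]=f_{w_*}(Z)$. Suppose also that $\mathbb E[Z_j\mid Z_i]-\mathbb Ez$ lies in a known $r$-dimensional subspace $V$ for all far pairs. Then in time $\operatorname{poly}(k,p,B,1/\epsilon)$ one can find $w$ such that $\mathbb E(f_w-f_{w_*})^2\le\epsilon$ with probability at least $0.9$.*

**Corollary 3.2.** *For images with a fixed number of color channels, a filter is learnable in polynomial time under every mixture of stationary fields whose range satisfies (4).*

Indeed, given the mixture component, far patches are independent and their mean is a patch of constant color. We take $V$ to be the space of such patches.

### 3.2 The Power of a Second Input Size

Networks with global average pooling accept inputs of varying size. One extra position along each axis removes the need for any decay of correlations.

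For $\omega\in\{0,1\}^D$, let $\Omega_\omega=\prod_a[k_a+\omega_a]$ and $J_\omega=\prod_a\{1+\omega_a,\dots,k_a\}$. Suppose the learner can draw examples $(Z^\omega,y^\omega)$ on each grid $\Omega_\omega$, where $f_w$ averages over that grid.

**Theorem 3.4.** *Suppose the law of $(Z^\omega_i,Z^\omega_j)$ depends only on $i-j$ and not on $\omega$, and $\mathbb E[y^\omega\mid Z^\omega]=f_{w_*}(Z^\omega)$. Replace $(f_{w_t}(Z)-y)U$ in (2) by*

$$\sum_\omega(-1)^{|\omega|}\,|\Omega_\omega|\,\big(f_{w_t}(Z^\omega)-y^\omega\big)\sum_{j\in J_\omega}Z^\omega_j,$$

*and take $H=2^Dk^2$. With $\eta$ and $\hat w$ as in Theorem 3.1, we have $\mathbb E\,\mathcal E(\hat w)\le8HB^2/\sqrt T$.*

In particular, a filter can be learned under **every** stationary process with finite fourth moments, from signals with $k$ and $k+1$ patches.

### 3.3 Deeper and Wider Networks

Identity (1) holds for any $\phi$. An unpadded convolutional network that ends in average pooling and a linear readout has the form $\frac1k\sum_i\phi(Z_i)$, where $Z_i$ is now a receptive field.

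**Theorem 3.5.** *Suppose $\mathbb E[y\mid Z]=\frac1k\sum_i\phi(Z_i)$ for a square-integrable $\phi$, Assumption 3.1 holds, and far pairs are independent. From two examples one can compute a pair $(z,\tilde y)$ in which $z$ has the law of a patch and*

$$\mathbb E[\tilde y\mid z]=\phi(z).$$

*Moreover, $|\tilde y|$ is at most $H$ times the largest absolute value of the labels used. The same conclusions hold without independence, given the input sizes and stationarity of Theorem 3.4.*

So any learner for $\phi$ that tolerates conditionally mean-zero label noise gives a learner for the convolutional network. For example, Goel & Klivans (2019) learn one layer of sigmoids feeding a monotone Lipschitz unit in polynomial time. They assume unit-norm inputs and weight vectors and bounded labels with the right conditional mean. Under that normalization, Theorem 3.5 extends their result to two convolutional layers, with any number of sigmoid channels in the first and one channel in the second.

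## 4 Lower Bounds

A *statistical query of tolerance $\tau$* is a Borel function $\chi(Z,y)\in[-1,1]$, answered by any number within $\tau$ of its mean. The model includes gradient methods run on approximate population gradients. It also includes the population version of (2), since the mean update can be estimated from truncated queries.

**Theorem 4.1.** *Let $k$ be sufficiently large, let $m$ divide $k$ with $(\log k)^3\le m\le k/2$, and let $p\ge16k^4$. Put $Q=2^{\lfloor m^{1/30}\rfloor}$. There are three families of distributions, each indexed by unit vectors $w_*\in\mathbb R^p$. In each, $D=1$, the patches are disjoint and share one isotropic law, and (3) holds with $\gamma=1/200$. In addition:*

*(a) In the first family, $y=f_{w_*}(Z)$ and patches at distance at least $m$ are independent.*

*(b) In the second, $y=f_{w_*}(Z)$, the input is a segment of a stationary process, and $L_{\rm far}\le2m$.*

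*(c) In the third, the input is stationary, patches at distance at least $m$ are independent, and $\mathbb E(y-f_{w_*}(Z))^2\le3m^2/k^2$.*

*Take any of the families and any algorithm that makes at most $Q$ queries of tolerance $1/Q$. There are a $w_*$ and a valid oracle for which, with probability at least $0.9$, its output $h$ satisfies*

$$\mathbb E(h(Z)-y)^2\ge\frac1{100k}.$$

The hypothesis $h$ may be any function. We draw three consequences, taking $p=16k^4$.

First, let $m=k/2$. Parts (a) and (b) show that independence of far patches alone, or stationarity alone, leaves a problem of complexity $2^{k^{\Omega(1)}}$. By Theorem 3.4, the processes in (b) become easy once signals with $k+1$ patches are also available.

Second, let $m$ be of order $(\log k)^{60}$, so that $Q=k^{\Omega(\log k)}$. Part (b) shows that the constant bound on $L_{\rm far}$ in Theorem 3.2 cannot be relaxed to an arbitrary polylogarithm.

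Third, for this $m$, part (c) rules out error $\frac{k}{400m^2}\mathrm{OPT}+k^{-2}$. On the same instances Corollary 3.1 achieves the ratio $O(km)$. Its dependence on $k$ is therefore optimal up to polylogarithmic factors.

## 5 Conclusions and Future Works

Translation invariance, together with weak dependence across half the image or a second input size, reduces learning a convolutional filter to learning one neuron. The information comes from the border of the image. An adversary can corrupt the border's contribution cheaply, which explains the factor $k$ in the agnostic setting.

Several questions remain. Our identities do not cover zero padding, max pooling or unknown position-dependent output weights. Our algorithm descends a convex surrogate, and we do not know whether over-parameterized descent on the squared loss succeeds under the same assumptions. It would also be useful to extend Theorem 4.1 from statistical queries to all efficient algorithms under a standard hardness assumption.

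## A Proofs

### A.1 Proofs of the Theorems in Section 3

**Lemma A.1.** *There is a set $F$ of $k-1$ far offsets such that, under Assumption 3.1 and for all square-integrable $\phi,\psi$,*

$$\mathbb E\Big[\sum_{i\in\Omega}\phi(Z_i)\sum_{j\text{ anchor}}b_j\psi(Z_j)\Big]=c(0)+\sum_{l\in F}c(l),\qquad c(l)=\mathbb E[\phi(Z_{j+l})\psi(Z_j)].\tag{5}$$

*Consequently,*

$$\mathbb E\Big[\frac1k\sum_i\phi(Z_i)\,U\Big]=\mathbb E[\phi(z)z]+\sum_{l\in F}\operatorname{Cov}\big(\phi(Z_{j+l}),Z_j\big),\tag{6}$$

*and the last sum has norm at most $L_{\rm far}\|\phi(z)\|_2$.*

*Proof.* The left side of (5) equals $\sum_lN(l)c(l)$, where $N(l)=\sum_jb_j\mathbf 1\{j+l\in\Omega\}$. This factors as $\prod_aN_a(l_a)$ with

$$N_a(x)=\mathbf 1\{0\le x<k_a\}+\mathbf 1\{-k_a<x\le0\}-\mathbf 1\{-\lceil k_a/2\rceil<x\le\lfloor k_a/2\rfloor\}.$$

Each $N_a$ takes values in $\{0,1\}$, equals 1 at zero, vanishes for $0<|x|<k_a/2$, and sums to $k_a$. Hence $N$ is the indicator of a set consisting of zero and $k-1$ far offsets. This proves (5).

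For (6), take $\psi(z)=z$ and subtract $(k-1)\,\mathbb E\phi\,\mathbb Ez$. Finally, conditioning on $Z_{j+l}$ and applying Cauchy–Schwarz gives $|\operatorname{Cov}(\phi(Z_{j+l}),v^\top Z_j)|\le L(l)\|\phi(z)\|_2$ for every unit vector $v$. ∎

The next lemma is the standard bound for projected stochastic gradient descent.

**Lemma A.2.** *Let $W\subseteq\mathbb B$ be closed and convex, and let $w_0,w^\circ\in W$. Suppose $w_{t+1}=\operatorname{Proj}_W(w_t-\eta g_t)$ with $\|g_t\|_2\le G$ and $\eta=2/(G\sqrt T)$. Then*

$$\frac1T\sum_{t<T}\mathbb E\langle g_t,w_t-w^\circ\rangle\le\frac{2G}{\sqrt T}.$$

*Proof.* Projection does not increase the distance to $w^\circ$, so

$$\|w_{t+1}-w^\circ\|^2\le\|w_t-w^\circ\|^2-2\eta\langle g_t,w_t-w^\circ\rangle+\eta^2\|g_t\|^2.\tag{7}$$

Sum over $t$, take expectations, and use $\|w_0-w^\circ\|\le2$. ∎

For the remaining proofs, put $g(w)=(f_w(Z)-y)U$, $\Delta=w-w_*$, and $\phi_w(z)=\sigma(w^\top z)-\sigma(w_*^\top z)$. Since $\sigma$ is nondecreasing and 1-Lipschitz, $\phi_w(z)\,\Delta^\top z\ge\phi_w(z)^2$. Lemma A.1 then gives

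$$\big\langle\mathbb E[(f_w-f_{w_*})U],\Delta\big\rangle\ge\mathcal E(w)-L_{\rm far}\sqrt{\mathcal E(w)}\,\|\Delta\|.\tag{8}$$

We also have $\|U\|_4\le HB$ and $\|f_w-y\|_4\le2B$ for $w\in\mathbb B$. Hence $\|g(w)\|_2\le G:=2HB^2$.

**Proof of Theorem 3.1.** The label noise has conditional mean zero and $z'$ is independent of it, so $\mathbb Eg(w)=\mathbb E[(f_w-f_{w_*})U]$. By (8) and $\|\Delta\|\le2$,

$$\langle\mathbb Eg(w),\Delta\rangle\ge\tfrac12\mathcal E(w)-2L_{\rm far}^2.$$

Apply Lemma A.2 with $W=\mathbb B$ and $w^\circ=w_*$. ∎

**Proof of Theorem 3.2.** Let $\beta=\|\mathbb E[\xi U]\|$. For unit $v$ we have $\|v^\top U\|_2\le H\sqrt\Lambda$, so $\beta^2\le H^2\Lambda\,\mathrm{OPT}$. If $\mathbb E[\xi\mid Z]=0$, then $\beta=0$.

By (3), $L_{\rm far}\|\Delta\|\le\frac12\sqrt{\mathcal E(w)}$. Thus (8) yields

$$\langle\mathbb Eg(w),\Delta\rangle\ge\tfrac\gamma2\|\Delta\|^2-\beta\|\Delta\|.$$

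Since $\|f_w-f_{w_*}\|_4\le B\|\Delta\|$,

$$\mathbb E\|g(w)\|^2\le2H^2B^2\big(B^2\|\Delta\|^2+\|\xi\|_4^2\big).$$

Insert both bounds in (7). Using $2\beta\|\Delta\|\le\gamma\|\Delta\|^2/4+4\beta^2/\gamma$ and $2\eta H^2B^4\le\gamma/4$, we get

$$\mathbb E\|w_{t+1}-w_*\|^2\le\Big(1-\frac{\eta\gamma}2\Big)\mathbb E\|w_t-w_*\|^2+\frac{4\eta\beta^2}\gamma+2\eta^2H^2B^2\|\xi\|_4^2.$$

Here $\eta\gamma<1$ because $\gamma\le B^2$. Iterating proves the theorem. ∎

**Proof of Corollary 3.1.** At most $kR$ covariances in the expansion of $\operatorname{Var}(f_w-f_{w_*})$ are nonzero. Each is at most $\mathcal E(w)\le\Lambda\|\Delta\|^2$. Therefore

$$\operatorname{Var}(y-f_w)\le2\,\mathrm{OPT}+\frac{2R\Lambda}k\|\Delta\|^2.$$

Since $\|\xi\|_4\le2B$, an inverse-polynomial $\eta$ and a polynomial $T$ make the first two terms of Theorem 3.2 sum to at most $\epsilon k/(4R\Lambda)$. Take $w=w_T$, and let $\hat c$ be the mean of $y-f_w(Z)$ over $\lceil8B^2/\epsilon\rceil$ fresh examples. The expected loss is at most $(2+16RH^2\Lambda^2/(k\gamma^2))\,\mathrm{OPT}+\epsilon$, and $\Lambda\ge\gamma$. ∎

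**Proof of Theorem 3.3.** The case $r=0$ follows from Theorem 3.1, so let $r\ge1$. Fix an orthonormal basis of $V$ and a grid of mesh $\delta/\sqrt r$ in $V\cap\mathbb B$. For each grid point $u$, run (2) as in Theorem 3.1, but start in and project onto $W_u=\{w\in\mathbb B:P_Vw=u\}$.

Round the coordinates of $P_Vw_*$ toward zero to get a grid point $u$. Then $w^\circ=u+P_{V^\perp}w_*$ lies in $W_u$, and $\|w^\circ-w_*\|\le\delta$. For $w\in W_u$ the vector $w-w^\circ$ is orthogonal to $V$, whereas every covariance in (6) lies in $V$. Hence

$$\langle\mathbb Eg(w),w-w^\circ\rangle=\mathbb E[\phi_w(z)(w-w^\circ)^\top z]\ge\mathcal E(w)-B\delta\sqrt{\mathcal E(w)}\ge\tfrac12\mathcal E(w)-\tfrac12B^2\delta^2.$$

By Lemma A.2, this run has $\mathbb E\,\mathcal E(\hat w)\le8HB^2/\sqrt T+B^2\delta^2$. Choose $T$ and $\delta$ so that the bound is at most $\epsilon/40$. Then $\mathcal E(\hat w)\le\epsilon/2$ with probability at least $0.95$.

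For fixed $r$, the number $M$ of runs is polynomial. By Chebyshev's inequality, $O(MB^4/\epsilon^2)$ fresh examples estimate all $M$ squared losses to within $\epsilon/4$ with probability at least $0.95$. These losses equal $\mathbb E(f_w-f_{w_*})^2$ plus a common constant. Return the candidate with the smallest estimate. ∎

**Proof of Theorem 3.4.** Fix an axis $a$ and an integer $x$. The number of $j\in[k_a]$ with $j+x\in[k_a]$ is $(k_a-|x|)_+$. The number of $j\in\{2,\dots,k_a\}$ with $j+x\in[k_a+1]$ is the same when $x\ne0$, and is $k_a-1$ when $x=0$. The difference is $\mathbf 1\{x=0\}$. Multiplying over the axes gives

$$\sum_\omega(-1)^{|\omega|}\,\mathbb E\Big[\sum_{i\in\Omega_\omega}\phi(Z_i^\omega)\sum_{j\in J_\omega}\psi(Z^\omega_j)\Big]=\mathbb E[\phi(z)\psi(z)].\tag{9}$$

So the new update has mean $\mathbb E[\phi_w(z)z]$, whose inner product with $\Delta$ is at least $\mathcal E(w)$. Its $L^2$ norm is at most $2B^2H'$, where

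$$H'=\sum_\omega|\Omega_\omega||J_\omega|=\prod_a(2k_a^2-1)\le H.$$

Lemma A.2 finishes the proof. ∎

**Proof of Theorem 3.5.** Let $(Z,y)$ be one example and $y'$ the label of another. Choose an anchor $j$ uniformly at random and set

$$z=Z_j,\qquad\tilde y=3^Dk\,b_j\,y-(k-1)y'.$$

For bounded $\psi$, identity (5) and the independence of far pairs give $\mathbb E[\tilde y\psi(z)]=\mathbb E[\phi(z)\psi(z)]$. This means $\mathbb E[\tilde y\mid z]=\phi(z)$.

With several sizes, choose a pair $(\omega,j)$ with $j\in J_\omega$, giving it probability $|\Omega_\omega|/H'$. Output $z=Z^\omega_j$ and $\tilde y=(-1)^{|\omega|}H'y^\omega$, and use (9). In both cases the bound on $|\tilde y|$ is immediate. ∎

### A.2 Proof of the Theorem in Section 4

We construct a block of numbers whose ReLU sum is prescribed and whose low moments are Gaussian. We then hide such blocks along $w_*$.

Let $n$ be a positive multiple of 4. Let $C$ be the Chebyshev polynomial defined by $C(\cos\theta)=\cos n\theta$, with roots $x_1,\dots,x_n$. Put $\delta=1/(400n^4)$.

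**Lemma A.3.** *Suppose $|g_j-x_j|\le\delta$ for all $j\in[n]$, and $|\alpha|\le1/(10n)$. Then there are reals $g'_1,\dots,g'_n$ such that*

$$\sum_j(g'_j)^e=\sum_jg_j^e\quad(1\le e<n),\qquad\sum_j\sigma(g'_j)=\sum_j\sigma(g_j)+\alpha.$$

*Proof.* Let $P(x)=2^{n-1}\prod_j(x-g_j)$. By Newton's identities, the roots of $P-u$ have the same power sums of degree less than $n$ for every $u$. We show that these roots are real for $|u|\le1/2$ and that their ReLU sum varies enough.

First consider $C$. For $\theta\in(0,\pi)$, the roots of $C-\cos\theta$ are

$$\zeta_l(\theta)=\cos\frac{\theta+2\pi l}{n},\qquad -\frac n2\le l<\frac n2.$$

As $\theta$ varies, they sweep $n$ disjoint intervals. The positive roots are those with $-n/4\le l<n/4$, and their sum is

$$\Sigma(\theta)=\frac{\cos((\pi-\theta)/n)}{\sin(\pi/n)}.$$

On $[\pi/3,2\pi/3]$ we have $\Sigma'\ge1/(3n)$. So $\Sigma(2\pi/3)-\Sigma(\pi/2)$ and $\Sigma(\pi/2)-\Sigma(\pi/3)$ both exceed $1/(6n)$.

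Next compare $P$ with $C$. On $[-1,1]$ we have $|C'|\le n^2$. A point $x\in[-1,1]$ with $|C(x)|\ge1/4$ is therefore at distance at least $1/(4n^2)$ from every $x_j$. At such a point,

$$|P(x)-C(x)|\le\Big|\prod_j\Big(1+\frac{x_j-g_j}{x-x_j}\Big)-1\Big|\le(1+4n^2\delta)^n-1\le\frac1{50n}.$$

Thus, for $|u|\le1/2$, the polynomial $P-u$ changes sign between $\zeta_l(\pi/4)$ and $\zeta_l(3\pi/4)$ for every $l$. It has exactly one simple root in each of these intervals, and that root is continuous in $u$.

Let $\theta_0\in\{\pi/3,2\pi/3\}$ and $\tau=1/(24n)$. Then $|\cos(\theta_0\pm\tau)-\cos\theta_0|\ge\tau/2>1/(50n)$. So the $l$-th root of $P-\cos\theta_0$ lies between $\zeta_l(\theta_0-\tau)$ and $\zeta_l(\theta_0+\tau)$, and hence within $\tau/n$ of $\zeta_l(\theta_0)$. The ReLU sum of the roots is thus within $\tau$ of $\Sigma(\theta_0)$. At $u=0$ it equals $\sum_j\sigma(g_j)$, which is within $n\delta$ of $\Sigma(\pi/2)$.

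The sum therefore moves in each direction by at least $\frac1{6n}-\tau-n\delta>\frac1{10n}$. The intermediate value theorem gives the required $u$. ∎

**Lemma A.4.** *Let $m$ be sufficiently large and $n=4\lfloor m^{1/30}\rfloor$. There are a uniform sign $\varepsilon$ and a random vector $s\in\mathbb R^m$ with the following properties.*

1. *Given $\varepsilon$, the vector $s$ is exchangeable, $\|s\|^2$ has the $\chi^2_m$ law, and all moments of $s$ of degree less than $n$ equal those of $N(0,I_m)$.*
2. *With probability at least $1-3e^{-\sqrt m/2}$, we have $\sum_i\sigma(s_i)=m/\sqrt{2\pi}+\varepsilon\sqrt m$.*

*Proof.* Draw $g\sim N(0,I_m)$ independently of $\varepsilon$. The intervals $[x_j-\delta,x_j+\delta]$ are disjoint, and each has Gaussian measure at least $\delta/3$. By the Chernoff bound, each contains at least $m\delta/6$ coordinates of $g$, except with total probability at most $ne^{-m\delta/24}\le e^{-\sqrt m/2}$. By Gaussian concentration, $|\sum_i\sigma(g_i)-m/\sqrt{2\pi}|\le m^{3/4}$ except with probability at most $2e^{-\sqrt m/2}$.

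When both events hold, form at least $m\delta/6$ disjoint groups, each with one coordinate from every interval. Lemma A.3 lets us change $\sum_i\sigma(g_i)$ by any amount of size up to $m\delta/(60n)=\Omega(m^{5/6})$. For large $m$ this exceeds $m^{3/4}+\sqrt m$, so we can reach the value in property 2. When either event fails, leave $g$ unchanged. Finally, permute the coordinates uniformly at random to obtain $s$.

In every case $s$ and $g$ have the same power sums of degree less than $n$. In particular $\|s\|=\|g\|$. The symmetrization $\bar q$ of any polynomial $q$ of degree less than $n$ is a function of these power sums. Hence $\mathbb E[q(s)\mid\varepsilon]=\mathbb E[\bar q(s)\mid\varepsilon]=\mathbb E\bar q(g)=\mathbb Eq(g)$. ∎

**Lemma A.5.** *Let $\kappa$ be sufficiently large, $n\le\kappa$ and $p\ge\kappa^4$. Let $s\in\mathbb R^\kappa$ be random and let $Y$ be a finitely supported real random variable. Suppose that, given $Y$, we have $\|s\|^2\sim\chi^2_\kappa$ and $s$ has the standard Gaussian moments of degree less than $n$. For a unit vector $w$, let $P_w$ be the law of $(Z,Y)$, where*

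$$Z_i=s_iw+(I-ww^\top)G_i\tag{10}$$

*and the $G_i\sim N(0,I_p)$ are independent of each other and of $(s,Y)$. Let $P_0$ be the law with $Z$ standard Gaussian and independent of $Y$. Then for uniformly random $w$ and every Borel $\chi$ with $|\chi|\le1$,*

$$\mathbb E_w\big(\mathbb E_{P_w}\chi-\mathbb E_{P_0}\chi\big)^2\le3\cdot2^{-n}.$$

*Proof.* Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^\kappa$. Put

$$a_j=\mathbb E\sum_{|\alpha|=j}\mathbb E[h_\alpha(s)\mid Y]^2,\qquad K(\rho)=\sum_ja_j\rho^j.$$

Then $a_0=1$, and $a_j=0$ for $0<j<n$.

For $0\le\rho<1$, the density of $N(\rho s,(1-\rho^2)I)$ relative to $N(0,I)$ is the Mehler kernel

$$M_\rho(s,x)=(1-\rho^2)^{-\kappa/2}\exp\frac{2\rho\,s^\top x-\rho^2(\|s\|^2+\|x\|^2)}{2(1-\rho^2)}\le(1-\rho^2)^{-\kappa/2}\exp\frac{\rho(\|s\|^2+\|x\|^2)}{2(1+\rho)}.$$

Fix $\lambda\in(0,1)$, and for now replace $s$ in (10) by $\lambda s+\sqrt{1-\lambda^2}\,g$, with $g$ an independent standard Gaussian. Given $Y$, this vector has relative density $\ell_Y=\mathbb E[M_\lambda(s,\cdot)\mid Y]$. Its Hermite coefficients are $\lambda^{|\alpha|}\mathbb E[h_\alpha(s)\mid Y]$.

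Let $s'$ be a conditionally independent copy of $s$. Parseval's identity and the semigroup property of $M$ give $K(\lambda^2)=\mathbb E\|\ell_Y\|_{L^2}^2=\mathbb EM_{\lambda^2}(s,s')$. The $\chi^2_\kappa$ moment generating function then gives

$$K(\rho)\le(1+\rho)^\kappa(1-\rho^2)^{-\kappa/2}\qquad(0\le\rho<1).\tag{11}$$

In particular $K(1/\kappa)\le3$.

The smoothed $P_w$ has density $1+u_w$ relative to $P_0$, where $u_w=\ell_Y((w^\top Z_i)_i)-1$. With $\rho=w^\top w'$,

$$|\langle u_w,u_{w'}\rangle_{P_0}|=\Big|\sum_{j\ge n}a_j(\lambda^2\rho)^j\Big|\le K(|\rho|)-1.$$

If $|\rho|\le1/(2\kappa)$, this is at most $2^{-n}(K(1/\kappa)-1)\le2\cdot2^{-n}$. For uniform $w'$, the density of $\rho$ is at most $\sqrt p\,(1-\rho^2)^{(p-3)/2}$. By (11), the region $|\rho|>1/(2\kappa)$ contributes at most

$$2^{\kappa+1}\sqrt p\,\exp\Big(-\frac{p-3-\kappa}{8\kappa^2}\Big)\le2^{-\kappa}.$$

So $\mathbb E_{w'}|\langle u_w,u_{w'}\rangle|\le3\cdot2^{-n}$ for every $w$. Put $\vartheta(w)=\langle\chi,u_w\rangle$. By Cauchy–Schwarz and $2|\vartheta(w)\vartheta(w')|\le\vartheta(w)^2+\vartheta(w')^2$,

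$$(\mathbb E\vartheta^2)^2=\big\langle\chi,\mathbb E_w\vartheta(w)u_w\big\rangle^2\le\mathbb E_{w,w'}\vartheta(w)\vartheta(w')\langle u_w,u_{w'}\rangle\le3\cdot2^{-n}\,\mathbb E\vartheta^2.$$

This proves the bound for the smoothed laws, uniformly in $\lambda$. Letting $\lambda\to1$ proves it for the original laws and continuous $\chi$. A Borel $\chi$ is a limit in $L^1(P_0+\mathbb E_wP_w)$ of continuous functions bounded by 1. The corresponding functions of $w$ are bounded and converge in $L^1$, so the bound passes to the limit. ∎

**Proof of Theorem 4.1.** Let $n=4\lfloor m^{1/30}\rfloor$, so that $2^n=Q^4$. Draw independent blocks $(s^{(b)},\varepsilon_b)$ from Lemma A.4, and form patches by (10) with $w=w_*$. For a set $I$ of blocks, put

$$Y=\frac1{\sqrt{2\pi}}+\frac{\sqrt m}k\sum_{b\in I}\varepsilon_b.$$

We use at most $k$ blocks. The probability that one of them violates property 2 of Lemma A.4 is therefore at most $\pi_0=3ke^{-\sqrt m/2}$. For large $k$ we have $\pi_0\le\min\{1/(4Q),k^{-6}\}$.

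*Family (a).* Concatenate $k/m$ blocks, let $I$ contain all of them, and set $y=f_{w_*}(Z)$. Patches at distance at least $m$ lie in different blocks, so they are independent. Also $y=Y$ except with probability $\pi_0$.

*Family (b).* Use the same blocks and label, but place one block on each residue class modulo $k/m$. The input law is invariant under cyclic shifts, so its periodic extension is stationary. We have $L(l)\le1$, and $L(l)=0$ unless $k/m$ divides $l$. Thus $L_{\rm far}\le2m$.

*Family (c).* Concatenate $k/m+1$ blocks and reveal positions $u+1,\dots,u+k$, with $u$ uniform in $\{0,\dots,m-1\}$. This is a segment of a stationary process. Given $u$, two patches at distance at least $m$ are independent, with marginals that do not depend on $u$. They are therefore independent unconditionally.

Let $I=\{2,\dots,k/m\}$ and $y=Y$. The blocks in $I$ are always fully revealed. Outside an event of probability $\pi_0$, the difference $f_{w_*}(Z)-Y$ is $1/k$ times the sum of $\sigma(s_i)-1/\sqrt{2\pi}$ over the other $m$ revealed positions. Each term has second moment at most 2. Moreover $\|f_{w_*}(Z)-Y\|_4\le3$. Hence

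$$\mathbb E(y-f_{w_*})^2\le2m^2/k^2+9\sqrt{\pi_0}\le3m^2/k^2.$$

*The patch law.* Every patch has the law of $z=s_1w_*+(I-w_*w_*^\top)G_1$, which is isotropic. By the method of moments, $s_1$ tends in law to $N(0,1)$ as $m\to\infty$. So $\Pr(s_1\ge1)\ge0.15$ for large $k$.

For a unit vector $v$, write $v^\top z=\alpha s_1+\beta g$, where $\alpha^2+\beta^2=1$ and $g$ is an independent standard Gaussian. Given $s_1\ge1$, with probability at least $0.15$ we have $|g|\ge1$ and the two terms do not have opposite signs. Then $|v^\top z|\ge1$. Taking $v=\Delta/\|\Delta\|$, on this event $|\phi_w(z)|\ge\min\{\|\Delta\|,1\}\ge\|\Delta\|/2$. Since $0.15^2/4>1/200$, condition (3) holds.

*Hardness.* Apply Lemma A.5 to the vector of all blocks, with $\kappa=k$ in (a) and (b) and $\kappa=k+m$ in (c). Its hypotheses hold given all the signs, and hence given $Y$. In (c), averaging over $u$ turns a query on the revealed patches into a query on all patches. Markov's inequality now shows that any fixed query satisfies $|\mathbb E_{P_w}\chi-\mathbb E_{P_0}\chi|\le1/(2Q)$ for all but a $12/Q^2$ fraction of directions $w$. Replacing $Y$ by $y$ changes a mean by at most $2\pi_0\le1/(2Q)$.

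Let the oracle return $\mathbb E_{P_0}\chi$ whenever that answer is valid, and the true mean otherwise. Fix the algorithm's randomness, and consider its run when every answer is $\mathbb E_{P_0}\chi$. This determines at most $Q$ queries and an output $h$, none of which depends on $w_*$. Add one more query:

$$\chi_h=\mathbf 1\Big\{|h(Z)-y|>\frac{\sqrt{m|I|}}{4k}\Big\}.$$

For all but a fraction $12(Q+1)/Q^2\le0.1$ of directions $w_*$, all these queries have true means within $1/Q$ of their means under $P_0$. For those directions the actual run also outputs $h$.

A sum of $N$ independent uniform signs lies in a fixed interval of length $\sqrt N/2$ with probability at most $1/2$. For $N<16$, the interval contains at most one possible value. For $N\ge16$, it contains at most $\sqrt N/4+1$ values, each of probability at most $1/\sqrt N$.

Under $P_0$ the label is independent of $h(Z)$, so $\mathbb E_{P_0}\chi_h\ge1/2$. For the directions above, the true mean of $\chi_h$ is then at least $1/3$. Since $m|I|\ge k/2$,

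$$\mathbb E(h(Z)-y)^2\ge\frac13\cdot\frac{k/2}{16k^2}>\frac1{100k}.$$

Averaging over the algorithm's randomness gives a single $w_*$ for which this holds with probability at least $0.9$. ∎
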